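# Norm-Independent Complexity of the Partially Adaptive Golden Ratio Primal-Dual Algorithm: The Critical Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially adaptive Golden Ratio primal-dual algorithm (P-GRPDA) of Soe, Tam and Vetrivel never evaluates the norm of the linear operator $K$, yet its guarantees depend on $\|K\|$. We ask whether its performance does, and answer this for $\ell_1$-type and nuclear norm regularizers. Suppose that the norm of $K$ on $s$-sparse vectors grows at most like $s^\gamma$. If $\gamma\le1/4$, the stepsizes and the constant in the $\mathcal O(1/N)$ rate obey bounds independent of $\|K\|$ and of the dimension. For every $\gamma\in(1/4,1/2)$, there is a basis pursuit problem with two constraints on which the algorithm needs $\Omega(\|K\|)$ iterations. The proof rests on a sharp bound for the overshoot caused by a decreasing stepsize, valid from the first iteration and for all convex problems. A restart removes the overshoot and gives norm independence for all $\gamma<1/2$. In compressed sensing, P-GRPDA reaches any fixed relative accuracy in a bounded number of iterations, whereas the classical fixed-stepsize method needs $\Omega(\|K\|)$.

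## 1 Introduction

Let $\mathbb X,\mathbb Y$ be Euclidean spaces. We study the problem

$$\min_{x\in\mathbb X}\ f(x)+g(Kx)+h(x),\tag{1}$$

where $f,g$ are proper, convex and lower semicontinuous (lsc), $K\ne0$ is linear, and $h$ is convex with $\bar L$-Lipschitz gradient. The choice $f=\lambda\|\cdot\|_1$ covers the LASSO, the fused LASSO, GraphNet and basis pursuit. We recall what is known about the role of $\|K\|$ in two cases.

**Case 1 (general $f$):** The Chambolle–Pock method [2] and the Golden Ratio primal-dual algorithm (GRPDA) [3], which uses Malitsky's averaging [4], require $\tau\sigma\|K\|^2$ to be bounded by a constant. Linesearch removes the need to know $\|K\|$ [5, 6], and so do the adaptive methods in [7–11]. P-GRPDA [1] has a particularly simple rule: its stepsize is the running minimum of a multiple of

$$\frac{\|x_n-x_{n-1}\|}{\|Kx_n-Kx_{n-1}\|}$$

and of a similar quotient for $\nabla h$. Some of these works state rates in terms of the observed quotients, for example [7]. To our knowledge, the only a priori bound they give on such quotients is the one supplied by $\|K\|$. For P-GRPDA, moreover, the energy inequality of [1] holds only from an unspecified iteration onward, and the rate constant depends on the iterates at that time.

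**Case 2 (sparsity-promoting $f$):** Thresholding keeps bounded iterates sparse [12]. For least squares, restricted eigenvalues can therefore replace global ones in projected gradient and homotopy methods [13, 14]. For primal-dual splitting, restricted operators govern the local rate after the support has been identified [15], but the stepsizes remain limited by $\|K\|$. One can avoid $\|K\|$ by changing the geometry. Mirror-prox [16] then has a rate constant of order $K_1\|\bar x\|_1\|\bar y\|\sqrt{\log d}$, where $K_1$ is the largest column norm and $d$ is the dimension.

### 1.1 Motivations and Contributions

P-GRPDA tests $K$ only on differences of primal iterates, and these are outputs of the proximal operator of $f$. This suggests the following question.

> *P-GRPDA does not need to know $\|K\|$. When is its complexity independent of $\|K\|$?*

Two effects compete. Sparse iterates see only a restricted norm of $K$. However, the rule never rejects a step, so each decrease of the stepsize comes after a step that was too long. The resulting overshoot makes the next iterate less sparse, which may force another decrease. We determine which effect wins.

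- In Section 3, we prove that the overshoot is at most a constant times $\tau_0/\tau_n$. This order is sharp, and the result covers all $\psi\in(1,\phi]$ and $0<2\mu'<\mu<\psi/2$, as in the statement of P-GRPDA in [1].
- In Section 4, we obtain a rate with an a priori constant. We then replace $\|K\|$ by an effective norm $\kappa(r)$, and show for every $K$ that this quantity is optimal up to constants.
- In Section 5, we prove the main result: the critical growth exponent is exactly $1/4$.
- In Section 6, we derive a speedup of order $\|K\|$ over fixed stepsizes in compressed sensing.

The idea of counting the coordinates that survive thresholding comes from [12, 14]. Using the monotonicity of consecutive subgradients is familiar from the analysis of ADMM [17].

## 2 Preliminaries and Assumptions

We write $\phi=(1+\sqrt5)/2$ and use the convention $1/0=0/0=\infty$ in stepsize formulas.

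**Assumption 2.1.** The functions $f,g,h$ are as in (1), and there is a pair $(\bar x,\bar y)$ with $-K^*\bar y-\nabla h(\bar x)\in\partial f(\bar x)$ and $\bar y\in\partial g(K\bar x)$.

This assumption is in force throughout. Put $\Phi(x,w)=f(x)+h(x)+g(w)$ and $\Phi^*=\Phi(\bar x,K\bar x)$. The function

$$\mathbb J(x,w)=\Phi(x,w)-\Phi^*+\langle\bar y,Kx-w\rangle$$

is convex and nonnegative.

From Section 4.1 on, $\mathbb X$ is either $\mathbb R^d$ or a space of matrices with the Frobenius norm. For a vector, *rank* means the number of nonzero entries, and *singular values* means the absolute values of the entries.

**Assumption 2.2.** There is $\lambda>0$ such that, for all $u\in\mathbb X$ and $\tau>0$, the rank of $\operatorname{prox}_{\tau f}(u)$ is at most the number of singular values of $u$ exceeding $\tau\lambda$.

This holds for $\lambda$ times the nuclear norm. It also holds for $\lambda\|\cdot\|_1$ plus any separable proper convex lsc function minimized at $0$, which includes elastic nets and sign constraints.

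For an integer $s\ge1$, let $\|u\|_{(s)}$ be the Euclidean norm of the $s$ largest singular values of $u$, and let

$$K_s=\max\{\|Kv\|:\ \|v\|\le1,\ \operatorname{rank}v\le s\}.$$

The *effective norm of $K$ at radius $r>0$* is

$$\kappa(r)=K_{s(r)},\qquad s(r)=\min\{s\ge1:\ rK_s\le\lambda\sqrt s\}.$$

The function $\kappa$ is non-decreasing and never exceeds $\|K\|$.

**Lemma 2.1.** *Let $j,s\ge1$ be integers.*

*(a) We have $K_{js}\le\sqrt jK_s$ and $\|K^*y\|_{(s)}\le K_s\|y\|$.*

*(b) Under Assumption 2.2, $\|u\|_{(s)}\le\tau\lambda\sqrt s$ implies $\operatorname{rank}\operatorname{prox}_{\tau f}(u)\le s$.*

*(c) If $K_s\le Ms^\gamma$ for all $s$, with $0\le\gamma<1/2$, then $\kappa(r)\le2M\big(1+(Mr/\lambda)^q\big)$, where $q=2\gamma/(1-2\gamma)$.*

*Proof.* For (a), split an element of rank at most $js$ into $j$ orthogonal pieces of rank at most $s$, and use $\|u\|_{(s)}=\max\{\langle u,v\rangle:\|v\|\le1,\ \operatorname{rank}v\le s\}$. In (b), fewer than $s$ singular values of $u$ can exceed $\tau\lambda$. For (c), note that $s(r)\le\lceil(Mr/\lambda)^{2/(1-2\gamma)}\rceil$. ∎

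## 3 The overshoot of P-GRPDA

> **Algorithm 1 (P-GRPDA [1]).** Choose $x_0=z_0$, $y_0$, $\tau_0>0$, $\beta>0$, $\psi\in(1,\phi]$ and $0<2\mu'<\mu<\psi/2$. For $n\ge1$:
>
> **Step 1.** Compute $z_n=\frac{\psi-1}{\psi}x_{n-1}+\frac1\psi z_{n-1}$ and
> $$x_n=\operatorname{prox}_{\tau_{n-1}f}\big(z_n-\tau_{n-1}K^*y_{n-1}-\tau_{n-1}\nabla h(x_{n-1})\big).$$
>
> **Step 2.** Update
> $$\tau_n=\min\left\{\tau_{n-1},\ \frac{\mu\|x_n-x_{n-1}\|}{\sqrt\beta\|Kx_n-Kx_{n-1}\|},\ \frac{\mu'\|x_n-x_{n-1}\|}{\|\nabla h(x_n)-\nabla h(x_{n-1})\|}\right\},\qquad\sigma_n=\beta\tau_n.$$
>
> **Step 3.** Compute $w_n=\operatorname{prox}_{g/\sigma_n}(y_{n-1}/\sigma_n+Kx_n)$ and $y_n=y_{n-1}+\sigma_n(Kx_n-w_n)$.

**Remark 3.1.** Replacing $(K,g,y_n,w_n)$ by $(\sqrt\beta K,\ g(\cdot/\sqrt\beta),\ y_n/\sqrt\beta,\ \sqrt\beta w_n)$ reduces the iteration to the case $\beta=1$. We assume $\beta=1$ from now on.

Let $R>0$ be any number with

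$$R\ge\|x_0-\bar x\|+\|y_0\|+\|\bar y\|+\tau_0\|K(x_0-\bar x)\|+\tau_0\|\nabla h(x_0)\|.$$

The letters $C$ and $C_0$ denote constants that depend only on $\psi,\mu,\mu'$ and an upper bound for $\tau_0\bar L$. The value of $C$ may change from line to line. We set $b=1/\psi$, $J_n=\mathbb J(x_n,w_n)$ and

$$\xi_n=x_n-x_{n-1},\qquad\zeta_n=x_n-z_n,\qquad\eta_n=y_n-y_{n-1},\qquad\theta_n=\tau_n/\tau_{n-1}.$$

Step 1 gives

$$x_n=z_{n+1}+b\zeta_n,\qquad\zeta_{n+1}=\xi_{n+1}+b\zeta_n,\qquad z_{n+2}=z_{n+1}+(1-b)\zeta_{n+1}.\tag{2}$$

Finally, with $\rho=19/20$, define

$$\chi_n=\theta_n^{-2}-1,\qquad\Gamma_0=1,\qquad\Gamma_n^2=\prod_{k=1}^n(1+\rho\chi_k).$$

The sequence $(\Gamma_n)$ is non-decreasing, and $1\le\Gamma_n\le\tau_0/\tau_n$.

### 3.1 Energy analysis

For $x\in\operatorname{dom}f$, $y\in\mathbb Y$ and $n\ge1$, write $e_n=\nabla h(x_n)-\nabla h(x_{n-1})$ and

$$\begin{aligned}
A_n&=\tfrac1{1-b}\|z_{n+1}-x\|^2+\|y_{n-1}-y\|^2,\\
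\mathcal G_n&=(f+h)(x_n)-(f+h)(x)+\langle y,Kx_n-w_n\rangle-\langle y_n,Kx-w_n\rangle,\\
v_n&=(\theta_n-b)\zeta_n-\tau_ne_n,\qquad I_n=\langle v_n-\tau_nK^*\eta_n,\ \xi_{n+1}\rangle.
\end{aligned}$$

**Lemma 3.1.** *For arbitrary positive stepsizes in Steps 1 and 3, and all $n\ge1$,*

$$\|\xi_{n+1}\|^2\le I_n,\qquad\|\eta_{n+1}\|\le\theta_{n+1}\|\eta_n+\tau_nK\xi_{n+1}\|,\tag{3}$$

$$2\tau_n\mathcal G_n+A_{n+1}+b\|\zeta_{n+1}\|^2+b^2\|\zeta_n\|^2+\|\xi_{n+1}\|^2+\|\eta_n\|^2\le A_n+2I_n.\tag{4}$$

*Proof.* We have

$$p_n:=-\zeta_n/\tau_{n-1}-K^*y_{n-1}-\nabla h(x_{n-1})\in\partial f(x_n),\qquad w_n=Kx_n-\eta_n/\tau_n\in\partial g^*(y_n).$$

By (2), $\tau_n\langle p_{n+1}-p_n,\xi_{n+1}\rangle=I_n-\|\xi_{n+1}\|^2$. The two inequalities in (3) thus follow from the monotonicity of $\partial f$ and of $\partial g^*$.

Adding the subgradient inequalities for $f(x_n)-f(x_{n+1})$ and $f(x_{n+1})-f(x)$ gives

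$$f(x_n)-f(x)\le\langle p_{n+1}-p_n,\xi_{n+1}\rangle+\langle p_{n+1},x_n-x\rangle.$$

Together with $h(x_n)-h(x)\le\langle\nabla h(x_n),x_n-x\rangle$, this yields

$$\tau_n\mathcal G_n\le I_n-\|\xi_{n+1}\|^2-\langle\zeta_{n+1},x_n-x\rangle-\langle\eta_n,y_n-y\rangle.$$

By (2), twice the sum of the last two inner products equals

$$A_{n+1}-A_n+b\|\zeta_{n+1}\|^2+b^2\|\zeta_n\|^2-\|\xi_{n+1}\|^2+\|\eta_n\|^2.$$

This proves (4). ∎

Since $2b\langle\zeta_n,\xi_{n+1}\rangle=\|\zeta_{n+1}\|^2-b^2\|\zeta_n\|^2-\|\xi_{n+1}\|^2$, inequality (4) can be rewritten in the form used in [1, 3]:

$$\begin{aligned}2\tau_n\mathcal G_n+A_{n+1}&+(1+b-\psi\theta_n)\|\zeta_{n+1}\|^2+b\theta_n\|\zeta_n\|^2+\psi\theta_n\|\xi_{n+1}\|^2+\|\eta_n\|^2\\&\le A_n-2\tau_n\langle K^*\eta_n+e_n,\xi_{n+1}\rangle.\end{aligned}\tag{5}$$

Here $1+b-\psi\theta_n\ge0$ whenever $\theta_n\le1$, because $\psi\le\phi$.

In the rest of this section, we take $(x,y)=(\bar x,\bar y)$. Then $\mathcal G_n\ge J_n\ge0$, because $y_n\in\partial g(w_n)$. Step 2 and the inequality $b\ge1/2$ give

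$$\tau_n\|K\xi_{n+1}\|\le\frac{\mu}{\theta_{n+1}}\|\xi_{n+1}\|,\qquad\tau_n\|e_n\|\le\mu'\|\xi_n\|,\qquad|\theta_n-b|\le b.\tag{6}$$

The next lemma is the key estimate. It allows the stepsize to drop by an arbitrary factor. Set $\alpha=3/5$, $\varepsilon=1/100$ and

$$W_n=\alpha\big(A_n+b\|\zeta_n\|^2\big)+\|\eta_n\|^2+\varepsilon\|\xi_n\|^2.$$

**Lemma 3.2.** *If $\tau_n\bar L\le\varepsilon$, then $2\alpha\tau_nJ_n+W_{n+1}\le(1+\rho\chi_{n+1})W_n$.*

*Proof.* Write $t=\theta_{n+1}$ and $\chi=\chi_{n+1}$. By (3) and (6),

$$\|\eta_{n+1}\|^2\le t^2\|\eta_n\|^2+2t^2\tau_n\langle\eta_n,K\xi_{n+1}\rangle+\mu^2\|\xi_{n+1}\|^2.$$

Add to this $\alpha$ times (4) and $2(1-\alpha)$ times the first inequality in (3). We obtain

$$\begin{aligned}2\alpha\tau_nJ_n+W_{n+1}-W_n\le{}&-\alpha b(1+b)\|\zeta_n\|^2-(1+\alpha-t^2)\|\eta_n\|^2-\varepsilon\|\xi_n\|^2\\&-(2-\alpha-\mu^2-\varepsilon)\|\xi_{n+1}\|^2\\&+2\langle v_n,\xi_{n+1}\rangle-2(1-t^2)\tau_n\langle\eta_n,K\xi_{n+1}\rangle.\end{aligned}\tag{7}$$

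Put

$$P=\alpha b(1+b+\rho\chi),\qquad Q=1+\alpha-t^2+\rho\chi.$$

We have $\|v_n\|\le b\|\zeta_n\|+\varepsilon\|\xi_n\|$ and $(1-t^2)^2/t^2=\chi^2/(1+\chi)$. By (6) and Young's inequality, the last line of (7) is therefore at most

$$P\|\zeta_n\|^2+Q\|\eta_n\|^2+\varepsilon\|\xi_n\|^2+(\varepsilon+S)\|\xi_{n+1}\|^2,\qquad S=\frac{b^2}P+\frac{\mu^2\chi^2}{(1+\chi)Q}.$$

Now $(1+\chi)Q=\alpha+(1+\alpha+\rho)\chi+\rho\chi^2\ge\chi(1+b+\rho\chi)$. Hence

$$S\le\frac{b/\alpha+\mu^2\chi}{1+b+\rho\chi}\le\max\left\{\frac1{\alpha(1+\psi)},\frac{\mu^2}\rho\right\}.$$

The convex function $\frac5{3(1+\psi)}+\frac{\psi^2}4$ is below $1.30$ at $\psi=1$ and at $\psi=\phi$. Also, $(1+\rho^{-1})\phi^2/4<1.35$. Since $\mu<\psi/2$, it follows that $S+\mu^2<1.38=2-\alpha-2\varepsilon$.

The total coefficient of $\|\xi_{n+1}\|^2$ in (7) is thus negative. The remaining terms sum to $\rho\chi(\alpha b\|\zeta_n\|^2+\|\eta_n\|^2)\le\rho\chi W_n$. ∎

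If $h=0$, Lemma 3.2 applies to every iteration. Otherwise, a cruder estimate handles the iterations with $\tau_n\bar L>\varepsilon$.

**Lemma 3.3.** *There are $\delta,\varepsilon_1\in(0,1)$, depending only on $\psi,\mu,\mu'$, such that*

$$V_n=A_n+\mu'\|\xi_n\|^2+\varepsilon_1\big(\|\zeta_n\|^2+\|\eta_n\|^2\big)$$

*has the following properties for all $n\ge1$.*

*(a) If $\theta_n,\theta_{n+1}\ge1-\delta$, then $2\tau_nJ_n+V_{n+1}\le V_n$.*

*(b) In all cases, $2\tau_nJ_n+V_{n+1}\le C\theta_{n+1}^{-2}V_n$.*

*Proof.* By (5), (6) and Young's inequality,

$$2\tau_nJ_n+A_{n+1}+\mu'\|\xi_{n+1}\|^2+D_n\le A_n+\mu'\|\xi_n\|^2,$$

where

$$D_n=b\theta_n\|\zeta_n\|^2+(1-\mu)\|\eta_n\|^2+\big(\psi\theta_n-\mu\theta_{n+1}^{-2}-2\mu'\big)\|\xi_{n+1}\|^2.$$

Since $\mu<1$ and $\psi>\mu+2\mu'$, the three coefficients are bounded away from zero when $\theta_n,\theta_{n+1}\ge1-\delta$ and $\delta$ is small. Moreover,

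$$\|\zeta_{n+1}\|\le\|\zeta_n\|+\|\xi_{n+1}\|,\qquad\|\eta_{n+1}\|\le\|\eta_n\|+\mu\|\xi_{n+1}\|.\tag{8}$$

Hence $D_n\ge\varepsilon_1(\|\zeta_{n+1}\|^2+\|\eta_{n+1}\|^2)$ for small $\varepsilon_1$, which proves (a).

For (b), let $\omega=b\|\zeta_n\|+\mu'\|\xi_n\|+\mu\|\eta_n\|/\theta_{n+1}$, so that $\omega^2\le C\theta_{n+1}^{-2}V_n$. By (3) and (6), $\|\xi_{n+1}\|^2\le I_n\le\omega\|\xi_{n+1}\|$. Thus $\|\xi_{n+1}\|\le\omega$ and $I_n\le\omega^2$. Now apply (4) and (8). ∎

**Theorem 3.1 (Overshoot).** *For all $n\ge0$,*

$$\|x_n-\bar x\|+\|z_{n+1}-\bar x\|+\|y_n-\bar y\|\le CR\,\Gamma_n\le CR\,\frac{\tau_0}{\tau_n},\qquad\sum_{k=1}^n\tau_kJ_k\le CR^2\Gamma_{n+1}^2.$$

*Proof.* The case $n=0$ is immediate. We next bound $W_1$. Since $z_1=x_0$, we have $\zeta_1=\xi_1$. The monotonicity of $\partial f$ between $x_1$ and $\bar x$ gives

$$\|\xi_1\|^2\le R\|\xi_1\|+R\big(\mu\|\xi_1\|/\theta_1+R\big)+\tau_0\bar LR\big(\|\xi_1\|+R\big),$$

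so $\|\xi_1\|\le CR/\theta_1$. The nonexpansiveness of $\operatorname{prox}_{\tau_1g^*}$ gives $\|y_1-\bar y\|\le R+\mu\|\xi_1\|$. Since $\theta_k^{-2}\le(1+\rho\chi_k)/\rho$ for every $k$, we conclude that $W_1\le CR^2\Gamma_1^2$. Note also that $C^{-1}W_n\le V_n\le CW_n$.

Let $n_0\in[1,\infty]$ be the first index $n\ge1$ with $\tau_n\bar L\le\varepsilon$. For $1\le n<n_0$, we have $\theta_1\cdots\theta_n>\varepsilon/(\tau_0\bar L)$. Consequently, Lemma 3.3(a) applies to all but at most $C$ of the indices $n<n_0$. At each exceptional index, Lemma 3.3(b) costs a factor of at most $C(1+\rho\chi_{n+1})$. For $n\ge n_0$, Lemma 3.2 applies.

All the factors are at least one, so chaining these inequalities yields

$$W_n+\sum_{k<n}\tau_kJ_k\le CR^2\Gamma_n^2\qquad(n\ge1).$$

By (2), $W_n$ controls the three distances in the statement. ∎

**Remark 3.2.** The order $\tau_0/\tau_n$ is attained. Take $\mathbb X=\mathbb Y=\mathbb R$, $f=h=g^*=0$, $K>\mu/\tau_0$ and $(x_0,y_0)=(0,1)$. Then we may take $R=1$, and $|x_1|=\mu\tau_0/\tau_1$.

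## 4 Convergence rate

As in [1], we measure the function value residual and the constraint violation at the averages $\tilde x_N=\frac1N\sum_{n=1}^Nx_n$ and $\tilde w_N=\frac1N\sum_{n=1}^Nw_n$. Put

$$\mathcal E_N=|\Phi(\tilde x_N,\tilde w_N)-\Phi^*|+R\,\|K\tilde x_N-\tilde w_N\|.$$

**Theorem 4.1.** *For every $N\ge1$, we have $\mathcal E_N\le CR^2\Gamma_{N+1}^2/(\tau_NN)$.*

*Proof.* We have $Kx_n-w_n=\eta_n/\tau_n$, and $(1/\tau_n)$ is non-decreasing. Summation by parts and Theorem 3.1 give

$$\Big\|\sum_{n=1}^N(Kx_n-w_n)\Big\|\le\frac2{\tau_N}\max_{0\le n\le N}\|y_n-\bar y\|\le\frac{CR\Gamma_N}{\tau_N},\qquad\sum_{n=1}^NJ_n\le\frac{CR^2\Gamma_{N+1}^2}{\tau_N}.\tag{9}$$

The claim follows from the convexity of $\mathbb J$ and the inequality $|\Phi(x,w)-\Phi^*|\le\mathbb J(x,w)+\|\bar y\|\|Kx-w\|$. ∎

### 4.1 The effective norm

From now on, Assumption 2.2 holds and $x_0=0$.

**Proposition 4.1.** *There is a constant $C_0$ such that, for all $n\ge0$,*

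$$\tau_{n+1}\ge\min\left\{\tau_n,\ \frac{\mu'}{\bar L},\ \frac{\mu}{\sqrt2\,\kappa(C_0R\Gamma_n)}\right\}.$$

*Proof.* Write $x_{i+1}=\operatorname{prox}_{\tau_if}(u_i-\tau_iK^*y_i)$, where $u_i=z_{i+1}-\tau_i\nabla h(x_i)$. By Theorem 3.1, there is $D=CR\Gamma_n$ such that $\|u_i\|,\|y_i\|\le D$ for all $i\le n$. Set

$$r=(1+2/\mu)D,\qquad s=s(r),\qquad j=\left\lceil\Big(\frac{\mu}{2\tau_nK_s}\Big)^2\right\rceil.$$

For $i\le n$, we have $\tau_i\ge\tau_n$, and hence $1\le2\tau_i\sqrt jK_s/\mu$. By Lemma 2.1(a),

$$\|u_i-\tau_iK^*y_i\|_{(js)}\le D+\tau_i\sqrt jK_sD\le\tau_i\sqrt jK_sr\le\tau_i\lambda\sqrt{js}.$$

By Lemma 2.1(b) and $x_0=0$, both $x_n$ and $x_{n+1}$ have rank at most $js$. Using $\lceil t\rceil\le\max\{1,2t\}$, we get

$$\|K\xi_{n+1}\|\le\sqrt{2j}\,K_s\|\xi_{n+1}\|\le\max\left\{\sqrt2\,\kappa(r),\frac\mu{\tau_n}\right\}\|\xi_{n+1}\|.$$

The claim now follows from Step 2. ∎

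**Theorem 4.2.** *Suppose that $0<\tau_*\le\min\{\tau_0,\mu'/\bar L\}$ and*

$$\sqrt2\,\tau_*\,\kappa\big(C_0R\tau_0/\tau_*\big)\le\mu.$$

*Then $\tau_n\ge\tau_*$ for all $n$, and $\mathcal E_N\le CR^2\tau_0^2/(\tau_*^3N)$ for all $N\ge1$.*

*Proof.* If $\tau_n\ge\tau_*$, then $\Gamma_n\le\tau_0/\tau_*$, and Proposition 4.1 gives $\tau_{n+1}\ge\tau_*$. The rate follows from Theorem 4.1. ∎

The next result shows that, for every operator, $\kappa$ is the right quantity up to constant factors in its argument and its value.

**Proposition 4.2.** *Let $f$ be $\lambda$ times the $\ell_1$ norm or the nuclear norm, let $g^*=h=0$, and let $r>\lambda/K_1$. There is $y_0$, with $R=2r$, such that $\tau_1\le2\sqrt2\,\mu/\kappa(r)$ for every $\tau_0$.*

*Proof.* Take $(\bar x,\bar y)=(0,0)$ and $s=s(r)\ge2$, so that $rK_{s-1}>\lambda\sqrt{s-1}$. Choose a unit vector $v$ of rank at most $s-1$ with $\|Kv\|=K_{s-1}$, and set $y_0=-2rKv/\|Kv\|$. Then $x_1=\tau_0u$, where $-K^*y_0=u+p$ with $p\in\partial f(u)$.

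Since $\langle p,v\rangle\le f(v)\le\lambda\sqrt{s-1}$, we have $\|u\|\ge\langle u,v\rangle\ge rK_{s-1}$. Since $\langle p,u\rangle\ge0$, we have $2r\|Ku\|\ge\|u\|^2$. Therefore

$$\frac{\|Ku\|}{\|u\|}\ge\frac{K_{s-1}}2\ge\frac{K_s}{2\sqrt2}.\qquad∎$$

### 4.2 Removing the overshoot by restarts

Consider the following variant. Whenever Step 2 would decrease the stepsize, halve the current stepsize instead and start again from $(0,y_0)$. Keep a pair $(x_n,w_n)$ once $\tau_{n+1}=\tau_n$ has been confirmed in its run, and average the kept pairs from all runs. Each restart wastes at most two iterations.

**Corollary 4.1.** *Let*

$$\underline\tau=\min\left\{\tau_0,\ \frac{\mu'}{2\bar L},\ \frac{\mu}{2\sqrt2\,\kappa(C_0R)}\right\}.$$

*The variant restarts at most $\log_2(\tau_0/\underline\tau)$ times. After $N$ kept pairs, $\mathcal E_N\le CR^2/(\underline\tau N)$.*

*Proof.* The same $R$ and $C_0$ serve for all runs, and $\Gamma_n=1$ until a run ends. By Proposition 4.1, a run never ends if its stepsize is at most $\min\{\mu'/\bar L,\ \mu/(\sqrt2\kappa(C_0R))\}$. Hence all stepsizes are at least $\underline\tau$, and their reciprocals sum over the runs to at most $2/\underline\tau$. Add the estimates (9) over the runs and argue as in Theorem 4.1. ∎

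## 5 The critical exponent

We now consider operators with

$$K_s\le Ms^\gamma\qquad\text{for all }s\ge1.\tag{10}$$

Every operator satisfies (10) with $\gamma=1/2$ and $M=K_1$. For $\gamma>0$, the norm $\|K\|$ can be arbitrarily large under (10). By Lemma 2.1(c) and Corollary 4.1, the restarted variant has a rate independent of $\|K\|$ for every $\gamma<1/2$. For P-GRPDA itself, the threshold is lower.

**Theorem 5.1.** *Fix any admissible $\psi,\mu,\mu',\tau_0$ in Algorithm 1.*

*(i) If (10) holds with $\gamma\le1/4$, then $\tau_n\ge\tau_*>0$ and $\mathcal E_N\le C_*/N$ for all $n$ and $N$. The constants $\tau_*,C_*$ depend only on $\psi,\mu,\mu',\tau_0,\bar L,M,R,\lambda$. They depend neither on $\|K\|$ nor on the dimensions.*

*(ii) Let $1/4<\gamma<1/2$. For every $d\ge1$, there is a basis pursuit problem with $d+1$ variables and two constraints that satisfies (10) with $M=\sqrt2$, has $\|K\|\ge d^\gamma$, and has $R$ independent of $d$. On this problem, Algorithm 1 started at $(0,0)$ satisfies*

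$$\lim_{n\to\infty}\tau_n\le\frac{c_1}{\|K\|},\qquad\|K\tilde x_N-\tilde w_N\|\ge\frac1{4\tau_0}\quad\text{for all }N\le c_2\|K\|,$$

*where $c_1,c_2>0$ are independent of $d$.*

*Proof.* **(i)** We may take $\gamma=1/4$. Lemma 2.1(c) then gives $\kappa(r)\le2M(1+Mr/\lambda)$. Set

$$B=\max\left\{1,\ \frac{\tau_0\bar L}{\mu'},\ \frac{2\sqrt2\,\tau_0M(1+C_0MR/\lambda)}\mu\right\},\qquad H_n=\frac{B\,\Gamma_n\tau_n}{\tau_0}.$$

Proposition 4.1, the inequality $\Gamma_n\ge1$ and the definition of $\Gamma_n$ yield

$$\theta_{n+1}\ge\min\{1,1/H_n\},\qquad H_{n+1}^2=\Big(1-\frac{1-\theta_{n+1}^2}{20}\Big)H_n^2.$$

Thus $(H_n)$ is non-increasing with $H_0=B$, and $\theta_n\ge1/B$ for all $n$.

If $H_n\le1$, then $\theta_{n+1}=1$ and $H_{n+1}=H_n$. If $H_n>1$, then $H_{n+1}^2\ge\rho$. So $H_n^2\ge\rho$ for all $n$, and consequently

$$\sum_{n\ge1}(1-\theta_n^2)\le20\log(B^2/\rho).$$

For $\theta\in[1/B,1]$, the inequality $\theta\log(1/\theta)\le1-\theta$ gives $\log(1/\theta)\le(1-\theta^2)(1+\log B)$. Summing over the iterations, we obtain

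$$\log(\tau_0/\tau_n)\le20(1+\log B)\log(B^2/\rho)\qquad\text{for all }n.$$

Theorem 4.1 completes the proof of (i).

**(ii)** Let $\nu=1/2-\gamma$, $q=\gamma/\nu>1$ and $a=(i^{-\nu})_{i=1}^d$. Consider

$$\min_{(x,x')\in\mathbb R^d\times\mathbb R}\ \|x\|_1+|x'|\quad\text{subject to}\quad\langle a,x\rangle=c,\qquad x'=c',$$

where $c'=1/(4\tau_0)$ and $c>0$ will be chosen independently of $d$. For $s\le d$, we have

$$s^{2\gamma}\le\sum_{i\le s}a_i^2\le2s^{2\gamma}.\tag{11}$$

Hence (10) holds with $M=\sqrt2$, and $d^\gamma\le\|K\|\le\sqrt2d^\gamma$. A solution is $x=(c,0,\dots,0)$, $x'=c'$, with multiplier $(-1,-1)$. So $R$ can be chosen independently of $d$.

In this proof, unprimed iterates belong to the first constraint and primed iterates to the second. While $x'_1=\dots=x'_n=0$, we have $z'_{n+1}=0$ and $y'_n=-c'\sum_{k=1}^n\tau_k$. Therefore

$$\sum_{k=1}^n\tau_k\le4\tau_0\quad\Longrightarrow\quad x'_1=\dots=x'_{n+1}=0.\tag{12}$$

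During this period, the primed variables do not affect Step 2. We show that the first constraint makes the stepsize collapse before the period ends.

Below, $\asymp$ denotes equality up to positive factors depending only on $\gamma$ and $\mu$. For $|y|\ge2$, define

$$k(y)=\min\{d^\gamma,|y|^q\},\qquad u(y)=\big((|y|a_i-1)_+\big)_{i=1}^d.$$

The $i$th entry of $u(y)$ vanishes for $i\ge|y|^{1/\nu}$ and never exceeds $|y|a_i$. It is at least $|y|a_i/2$ for $i\le(|y|/2)^{1/\nu}$. By (11),

$$\|u(y)\|\asymp|y|\,k(y),\qquad\langle a,u(y)\rangle\asymp|y|\,k(y)^2.\tag{13}$$

Write $|v|_a=\sum_ia_i|v_i|$, $k_n=k(y_n)$ and $\Lambda_n=\tau_nk_n$. For a constant $E$, let $(\mathrm H_n)$ be the statement

$$|y_n|\ge\max\{2,\tau_nc\},\qquad\tau_n\le2^{1-n}\tau_0,\qquad\|v\|+\tau_n|v|_a\le E|y_n|\ \text{ for }v\in\{x_n,z_{n+1}\}.$$

*Claim.* There are $E$ and $\Lambda_*$, depending only on $\gamma$ and $\mu$, with the following property. If $(\mathrm H_1),\dots,(\mathrm H_n)$ hold and $\Lambda_n\ge\Lambda_*$, then $(\mathrm H_{n+1})$ holds, and either $k_{n+1}=d^\gamma$ or $\Lambda_{n+1}\ge\Lambda_*$.

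To prove the claim, first note that (12) gives $x'_n=x'_{n+1}=0$. Soft thresholding is nonexpansive in each coordinate, so

$$x_{n+1}=-\operatorname{sign}(y_n)\,\tau_nu(y_n)+e,\qquad|e_i|\le|(z_{n+1})_i|.$$

By (13), the main term has Euclidean norm $\asymp\Lambda_n|y_n|$. Its inner product with $\tau_na$ has modulus $\asymp\Lambda_n^2|y_n|$. By $(\mathrm H_n)$, the terms $e$, $x_n$ and $c$ change these quantities by at most $(2E+1)|y_n|$. Thus, if $\Lambda_*$ is large in terms of $E$,

$$\begin{gathered}\|x_{n+1}\|\asymp\|x_{n+1}-x_n\|\asymp\Lambda_n|y_n|,\\\tau_n|x_{n+1}|_a\asymp\tau_n|\langle a,x_{n+1}-x_n\rangle|\asymp\tau_n|\langle a,x_{n+1}\rangle-c|\asymp\Lambda_n^2|y_n|,\end{gathered}$$

with constants independent of $E$. For large $\Lambda_*$, Steps 2 and 3 now give

$$\tau_{n+1}\asymp\tau_n/\Lambda_n=1/k_n,\qquad|y_{n+1}|\asymp\Lambda_n|y_n|.\tag{14}$$

It follows that $\|x_{n+1}\|+\tau_{n+1}|x_{n+1}|_a\le E_0|y_{n+1}|$, where $E_0$ is independent of $E$. Fix $E=E_0$, and enlarge $\Lambda_*$ so that (14) implies $\tau_{n+1}\le\tau_n/2$ and $|y_{n+1}|\ge|y_n|$. Since $z_{n+2}$ is a convex combination of $x_{n+1}$ and $z_{n+1}$, statement $(\mathrm H_{n+1})$ follows.

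Finally, if $k_{n+1}<d^\gamma$, then (14) gives

$$\Lambda_{n+1}\asymp k_{n+1}/k_n=\big(|y_{n+1}|/|y_n|\big)^q\asymp\Lambda_n^q.$$

Because $q>1$, one more enlargement of $\Lambda_*$ ensures $\Lambda_{n+1}\ge\Lambda_*$. This proves the claim.

Initially, $x_1=z_2=0$, $\tau_1=\tau_0$ and $y_1=-\tau_0c$. Choose $c$ so that $\tau_0c\ge2$ and $\tau_0(\tau_0c)^q\ge\Lambda_*$. Then $(\mathrm H_1)$ holds, and either $k_1=d^\gamma$ or $\Lambda_1\ge\Lambda_*$.

Let $n_1$ be the first index with $\Lambda_{n_1}<\Lambda_*$. It exists because $(\mathrm H_n)$ implies $\Lambda_n\le2^{1-n}\tau_0d^\gamma$. By the claim and the choice of $c$, we have $k_{n_1}=d^\gamma$. Hence $\tau_n<\Lambda_*d^{-\gamma}$ for all $n\ge n_1$, and

$$\sum_{k=1}^n\tau_k\le2\tau_0+n\Lambda_*d^{-\gamma}\qquad\text{for all }n.$$

By (12), $x'_n=0$ for all $n\le2\tau_0d^\gamma/\Lambda_*$. Every average of these iterates violates the second constraint by $c'$. This proves (ii) with $c_1=\sqrt2\Lambda_*$ and $c_2=\sqrt2\tau_0/\Lambda_*$. ∎

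**Remark 5.1.** The proof explains the exponent. A drop of the stepsize by a factor $\Lambda$ can inflate the iterates by $\Lambda$. This raises the effective norm by $\Lambda^q$, where $q=2\gamma/(1-2\gamma)$, and forces a further drop by $\Lambda^q$. The critical value $q=1$ corresponds to $\gamma=1/4$. The endpoint lies on the good side because $\rho<1$ in Lemma 3.2.

On the problems in (ii), the restarted variant reaches any fixed accuracy in a number of iterations independent of $d$. Never rejecting a step can therefore cost a factor that is polynomial in the dimension.

## 6 Application to basis pursuit

Let $K\in\mathbb R^{m\times d}$, and let $\bar x$ have at most $s_0$ nonzero entries, normalized so that $\|\bar x\|=\sqrt{s_0}$. Put $c=K\bar x$, and consider the problem $\min\{\|x\|_1:Kx=c\}$. We assume the restricted isometry bounds

$$\tfrac12\|v\|\le\|Kv\|\le2\|v\|\qquad\text{whenever }\operatorname{rank}v\le\ell s_0.\tag{15}$$

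For independent $\mathcal N(0,1/m)$ entries, (15) holds with high probability once $m$ exceeds a constant times $\ell s_0\log d$ [19]. It implies $\|K\|^2\ge\|K\|_F^2/m\ge d/(4m)$.

**Theorem 6.1.** *There are an integer $\ell$ and a constant $C'$, depending only on $\psi,\mu,\mu',\tau_0$, such that (15) implies the following for the starting point $(0,0)$.*

*(i) Algorithm 1 satisfies $\tau_n\ge\min\{\tau_0,\mu/3\}$ and $\|\tilde x_N-\bar x\|\le C'\|\bar x\|/N$ for all $n$ and $N$.*

*(ii) GRPDA with any fixed stepsizes obeying $\tau\sigma\|K\|^2\le\psi$ satisfies $\|x_N-\bar x\|\ge\|\bar x\|/2$ and $\|\tilde x_N-\bar x\|\ge\|\bar x\|/2$ for all $N\le\|K\|/4$.*

*Proof.* (i) We begin with the standard decomposition of [18]. Assume $\ell\ge65$. Let $T_0$ be the support of $\bar x$, and let $v=x-\bar x$ for an arbitrary $x$. Split $T_0^c$ into blocks $T_1,T_2,\dots$ of size $64s_0$, in decreasing order of $|v_i|$. Then

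$$\Theta:=\sum_{j\ge2}\|v_{T_j}\|\le\frac{\|v_{T_0^c}\|_1}{8\sqrt{s_0}},\qquad\|v_{T_0^c}\|_1\le\|x\|_1-\|\bar x\|_1+\sqrt{s_0}\|v\|.$$

By (15), $\|v\|\le2\|Kv\|+5\Theta$. Combining these inequalities gives

$$3\sqrt{s_0}\,\|x-\bar x\|\le16\sqrt{s_0}\,\|Kx-c\|+5\big(\|x\|_1-\|\bar x\|_1\big).\tag{16}$$

In particular, $\bar x$ minimizes $\|x\|_1+\frac{16}5\sqrt{s_0}\|Kx-c\|$. So there is a multiplier with $\|\bar y\|\le\frac{16}5\sqrt{s_0}$, and we may take $R=(5+2\tau_0)\sqrt{s_0}$.

Put $\tau_*=\min\{\tau_0,\mu/3\}$ and $r=C_0R\tau_0/\tau_*$. Choose $\ell\ge4r^2/s_0$, a bound that does not depend on $s_0$. Then $rK_{\ell s_0}\le\sqrt{\ell s_0}$, so $\kappa(r)\le2$ and Theorem 4.2 applies. It bounds $\mathcal E_N$ by a constant times $s_0/N$. By (16), $3\sqrt{s_0}\|\tilde x_N-\bar x\|\le5\mathcal E_N$, which proves (i).

(ii) Rescale as in Remark 3.1 with $\beta=\sigma/\tau$, so that $\tau^2\|K\|^2\le\psi$. Apply (5) with $\theta_n=1$ and $(x,y)=(0,0)$. Young's inequality gives

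$$A_{n+1}\le A_n-2\tau\mathcal G_n\le A_n+2\tau\|c\|\|y_n\|.$$

Since $A_1=0$ and $\|y_n\|^2\le A_{n+1}$, we obtain $\|y_n\|\le2n\tau\|c\|$. In the original variables, this reads $\|y_n\|\le2n\sigma\|c\|$.

Thresholding does not increase the modulus of any coordinate. Hence, by (15),

$$\|(x_{n+1})_{T_0}\|\le\max_{k\le n}\|(x_k)_{T_0}\|+2\tau\|y_n\|.$$

It follows that $\|(x_n)_{T_0}\|\le2n^2\tau\sigma\|c\|\le4\psi n^2\|\bar x\|/\|K\|^2$. This is at most $\|\bar x\|/2$ for $n\le\|K\|/4$. ∎

The gain is at least of order $\sqrt{d/m}$, and no choice of the ratio $\sigma/\tau$ closes it. In this setting, our rate constant is of order $s_0$, while the mirror-prox bound quoted in Section 1 can be as large as $s_0^{3/2}\sqrt{\log d}$. Methods designed for exactly sparse recovery, such as [14], converge linearly under two-sided conditions like (15). Theorems 4.2 and 5.1 need no lower restricted eigenvalue bound and allow an arbitrary convex $g$.

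## 7 Conclusion

For thresholding regularizers, the stepsize rule of P-GRPDA measures the effective norm $\kappa$ at the radius reached by the iterates. That radius grows at most in proportion to the decrease of the stepsize. Together, these facts make the complexity independent of $\|K\|$ up to and including the growth exponent $1/4$, and no further. With restarts, norm independence holds for every exponent below $1/2$. The results are theoretical, and we have not optimized the constants.

Two questions remain.

- **The smooth term.** Our bounds keep the global constant $\bar L$. It would be useful to know when it can also be replaced by a restricted constant.
- **Other regularizers.** Assumption 2.2 excludes total variation and the $\ell_p$ norms with $p>1$. Theorems 3.1 and 4.1 apply to them, but we have not identified the corresponding effective norm.
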